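\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\V}{\operatorname{\mathbb{V}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\zo}{\bar z}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Data Subsampling for Black-Box Variational Inference\\ Without Per-Datum Smoothness Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for variational inference with data subsampling depend on a smoothness constant for each datum. These constants are rarely known, and their sum can exceed the smoothness of the posterior by a factor of order $N$, the number of data. This paper shows that they are unnecessary when the prior and the likelihood terms are log-concave. After polylogarithmically many passes of preprocessing, an unbiased estimator that reads $O(1)$ data on average attains the worst-case variance of the full-data reparameterization estimator, up to one logarithm. As a result, the best Gaussian approximation to a posterior with dimension $d$ and condition number $\kappa$ can be found to accuracy $\epsilon$ with $\Ot(N+\kappa d^2/\epsilon)$ single-datum values, gradients and Hessian-vector products. When $N\ge d^2/\epsilon$, $\kappa$ exceeds a constant and $d$ is at least polylogarithmic, no algorithm can improve this by more than logarithmic factors.
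\end{abstract}

\section{Introduction}

Consider a model $p(z,x)$ with latent variables $z\in\R^d$ and observed data $x=(x_1,\dots,x_N)$. Variational inference (VI) fits an approximation $q_w$ to the posterior using the identity
\[
\log p(x)=\underbrace{\E_{z\sim q_w}\log\frac{p(z,x)}{q_w(z)}}_{\mathrm{ELBO}(w)}+KL\big(q_w(z)\,\|\,p(z|x)\big).
\]
Any gain in the ELBO is an equal reduction in the divergence. Black-box methods maximize the ELBO with stochastic gradients. Much of their appeal for large datasets comes from \emph{subsampling} \cite{hoffman,titsias}. If $f=-\log p(\cdot,x)$ is a sum $\sum_{n=1}^N f_n$ with one term per datum, then a step can use a single term $n$, drawn from some distribution $\pi$.

Such a step is $N$ times cheaper, but it is noisier. Domke \cite{domke19} quantified the noise for location-scale families, where $z=m+Cu$. If $f$ is $M$-smooth with stationary point $z^*$, and the coordinates of $u$ have kurtosis $k_4$, then the full-data reparameterization estimator $g$ satisfies
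\begin{equation}\label{eq:batch}
\E\|g\|^2\le M^2\big((d+1)\|m-z^*\|^2+(d+k_4)\|C\|_F^2\big).
\end{equation}
His bound for subsampling uses the smoothness constants $M_n$ of the individual terms. Even with the best $\pi$, and even if all terms share a stationary point, it replaces $M$ with $\sum_n M_n$. Both bounds are tight for the estimators they describe.

This leaves it unclear whether subsampling saves work. As noted in \cite{domke19}, smoothness constants are hard to obtain for a black box, and the best $\pi$ changes with $w$ and takes a pass over the data to compute. Moreover, $\sum_nM_n$ can be of order $NM$. The logistic terms $f_n(z)=\log(1+e^{z-n})$ have $\sum_nM_n=N/4$, although their sum is $\frac54$-smooth. Guarantees that depend only on the posterior are known, but they read all the data in every iteration (Sec.~\ref{sec:related}).

\subsection{Contributions}

This paper assumes that each $f_n$ is convex and that the \emph{sum} $f$ is $M$-smooth. The main observation is that convexity lets a few random evaluations of each term bound its influence on a whole region. These bounds add up to a quantity controlled by $f$ alone.

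\begin{description}
\item[Basic bound:] One learned distribution $\pi$ gives a subsampled reparameterization estimator that obeys \eqref{eq:batch} with $M^2$ replaced by $\Ot(d)M^2$, plus a negligible term. This holds for every standardized base distribution (Thm.~\ref{thm:basic}).
\item[Full-data variance from one datum:] For Gaussian families, Hessian-vector products remove the extra factor of $d$. The variance is then $O(\log(2Nd))\,dM^2\|C\|_F^2$ (Thm.~\ref{thm:hess}, Cor.~\ref{cor:batch}).
\item[Optimal complexity:] If $f$ is also $\mu$-strongly convex and $\kappa=M/\mu$, then Gaussian VI takes $\Ot(N+\kappa d^2/\epsilon)$ single-datum queries (Thm.~\ref{thm:upper}). The best earlier bound in these parameters that we know has leading term $N\kappa d^2/\epsilon$. We also prove a lower bound for all algorithms, which matches up to logarithms when $N\ge d^2/\epsilon$ (Thm.~\ref{thm:lower}).
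\end{description}

\section{Setup}

Throughout, $f=\sum_{n=1}^Nf_n$, each $f_n:\R^d\to\R$ is convex and differentiable, and $\nabla f$ is $M$-Lipschitz. The main example is $f_n(z)=-\frac1N\log p(z)-\log p(x_n|z)$. We write $z^*$ for a minimizer of $f$ and $f^*=f(z^*)$. An unmarked norm is the Euclidean norm for vectors and the spectral norm for matrices.

A \textbf{query} chooses $n$, $z$ and $v$, and receives $f_n(z)$, $\nabla f_n(z)$ and $\nabla^2f_n(z)v$. A \textbf{pass} is $N$ queries. Results that use Hessian-vector products also assume that every $\nabla^2f_n$ is $B$-Lipschitz. The constant $B$ affects only the cost, and only through its logarithm.

The variational distribution $q_w$, with $w=(m,C)$, is the law of $m+Cu$. Unless stated otherwise, $u\sim\N(0,I)$. Following \cite{domke19}, a general $u$ is \textbf{standardized} if its coordinates are iid with first four moments $0,1,0,k_4$. Put
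\[
l(w)=\E f(m+Cu),\qquad F(w)=l(w)-\log|\det C|,\qquad \gap(w)=F(w)-\inf F.
\]
Up to a constant, $F$ is the negative ELBO. Thus $\gap(w)$ is the KL divergence of $q_w$ from the posterior, minus that of the best member of the family. For Gaussian $u$, integration by parts gives
\begin{equation}\label{eq:price}
\nabla_ml=\E_{q_w}\nabla f,\qquad \nabla_Cl=HC,\qquad\text{where } H=\E_{q_w}\nabla^2f .
\end{equation}
We will estimate the rescaled Hessian $G=C^\top HC$.

Given an \textbf{anchor} point $\zo$, define the remainders
\[
D_n(z)=f_n(z)-f_n(\zo)-\ip{\nabla f_n(\zo)}{z-\zo}.
\]
They are convex and nonnegative, and $\sum_nD_n(z)\le\frac M2\|z-\zo\|^2$. The linear parts can be summed in one pass, so only the remainders need to be subsampled.

\section{Variance Bounds}

\subsection{Technical Lemmas}

The sampling distributions used below have the following property.

\begin{defn}\label{def:adapted}
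Let $A$ be an invertible matrix and $S=32M\|A\|_F^2$. A distribution $\pi$ is \textbf{adapted} to $(\zo,A)$ if, for every $n$,
\[
\pi_n\ge\frac1{2N}\qquad\text{and}\qquad \PP\big[D_n(\zo+Au)\le S\pi_n\big]\ge\frac78 .
\]
\end{defn}

We need three lemmas, proved in Appendix~\ref{app:lemmas}. The first finds an adapted distribution by averaging each remainder over a few Gaussian points.

\begin{lem}\label{lem:probe}
For any $\zo$, $A$ and $\delta\in(0,1)$, one can use $1+\lceil64\log(2N/\delta)\rceil$ passes of values and gradients to compute a distribution $\pi$ with all $\pi_n\ge1/(2N)$ that is adapted to $(\zo,A)$ with probability at least $1-\delta$.
\end{lem}

A few samples would usually say little about rare events. For convex functions, they control rare events on a slightly smaller region.

\begin{lem}\label{lem:boost}
Let $\pi$ be adapted to $(\zo,A)$. For every $n$:
\begin{enumerate}
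\item[(a)] $D_n(\zo+Ay)\le S\pi_n$ whenever $\|y\|\le1$.
\item[(b)] If $t\ge1$ and $\|A^{-1}(m-\zo)\|+t\|A^{-1}C\|\le1$, then $\PP[D_n(m+Cu)>S\pi_n]\le e^{-t^2/2}$.
\end{enumerate}
\end{lem}

The last lemma estimates a positive semidefinite matrix with a second moment governed by its trace.

\begin{lem}\label{lem:sketch}
Let $W\succeq0$ be a $d\times d$ matrix. With at most $1+\log d$ products $v\mapsto Wv$ on average, one can form a random matrix $\hat W\succeq0$ with $\E\hat W=W$ and $\E\hat W^2\preceq3(\tr W)W$.
\end{lem}

\subsection{Basic Variance Bound}

Fix an anchor $\zo$ and radii $0<\rho\le R$. Set
\[
k=1+\lceil\log_2(3R/\rho)\rceil,\qquad \Lambda=256\,kdM .
\]
For $0\le j<k$ let $\pi^{(j)}$ be adapted to $(\zo,2^j\rho I)$, and let $\pi$ be the average of these $k$ distributions. An unbiased estimator of $\nabla f(z)$ is
\[
\hat a(z)=\begin{cases}\nabla f(\zo)+\nabla D_n(z)/\pi_n\ \text{ with } n\sim\pi,&\text{if }\|z-\zo\|\le R,\\ \nabla f(z),&\text{otherwise.}\end{cases}
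\]
At $z=m+Cu$, Markov's inequality bounds its expected cost by $2+N(\|m-\zo\|^2+\|C\|_F^2)/R^2$ queries. Since $\Lambda$ is logarithmic in $R/\rho$, one can afford a very large $R$ and a very small $\rho$.

\begin{thm}\label{thm:basic}
Let $\beta(z)=f(\zo)-f(z)+\ip{\nabla f(z)}{z-\zo}$. For every $z$,
\begin{equation}\label{eq:pointwise}
\E\|\hat a(z)-\nabla f(\zo)\|^2\le2\Lambda\beta(z)+\Lambda^2\rho^2\le\Lambda M\|z-\zo\|^2+\Lambda^2\rho^2 .
\end{equation}
If $\zo=z^*$, $u$ is standardized and $\hat a=\hat a(m+Cu)$, then $g=(\hat a,\hat au^\top)$ is unbiased for $\nabla l(w)$ and
\begin{equation}\label{eq:basic}
\E\|g\|^2\le\Lambda M\big((d+1)\|m-z^*\|^2+(d+k_4)\|C\|_F^2\big)+(d+1)\Lambda^2\rho^2 .
\end{equation}
\end{thm}

\begin{proof}
Translate so that $\zo=0$. A convex $M$-smooth function satisfies
\[
\|\nabla f(z)-\nabla f(0)\|^2\le2M\beta(z)\le M^2\|z\|^2.
\]
This gives the second inequality in \eqref{eq:pointwise}, and the first when $\|z\|>R$.

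Put $L_n=\Lambda\pi_n$. Given $\|y\|\le3R$, take the smallest scale $\sigma=2^j\rho\ge\|y\|$, so that $\sigma^2\le4(\|y\|^2+\rho^2)$. Lemma~\ref{lem:boost}(a) and $\pi^{(j)}_n\le k\pi_n$ give
\[
D_n(y)\le32dM\sigma^2\pi_n^{(j)}\le\tfrac12L_n(\|y\|^2+\rho^2).
\]
Now let $\|z\|\le R$, $p_n=\nabla D_n(z)$ and $\beta_n=\ip{p_n}z-D_n(z)$. Then $\beta_n\le R\|p_n\|$ and $\sum_n\beta_n=\beta(z)$. By convexity,
\[
\ip{p_n}y-\beta_n\le D_n(y)\le\tfrac12L_n(\|y\|^2+\rho^2)\qquad\text{for }\|y\|\le3R.
\]
Taking $y$ of length $3R$ along $p_n$ shows that $\|p_n\|\le\frac52L_nR$. We may therefore take $y=p_n/L_n$, which gives $\|p_n\|^2\le2L_n\beta_n+L_n^2\rho^2$. Dividing by $\pi_n$ and summing proves \eqref{eq:pointwise}.

For \eqref{eq:basic}, use $\|g\|^2=\|\hat a\|^2(1+\|u\|^2)$ and the following identity from \cite{domke19}:
\[
\E\|m+Cu-z^*\|^2(1+\|u\|^2)=(d+1)\|m-z^*\|^2+(d+k_4)\|C\|_F^2.\qedhere
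\]
\end{proof}

The factor of $d$ between \eqref{eq:batch} and \eqref{eq:basic} cannot be removed by a better choice of $\pi$. Take $N=d$, $f_n(z)=\frac M2z_n^2$ and $w=(0,I)$. The one-term reparameterization estimator then has $\E\|g\|^2=M^2(d+k_4)\sum_n\pi_n^{-1}$, which is at least $d$ times the right side of \eqref{eq:batch}.

\subsection{Matching the Full-Data Bound}\label{sec:hess}

To remove this factor we estimate $\nabla_Cl$ through the Hessian, using Lemma~\ref{lem:sketch}. The difficulty is that the curvature of one term may be concentrated on a thin set that a sample from $q_w$ rarely meets. We locate such sets by bisection along a random ellipse. Let $\pi$ be adapted to $(\zo,A)$, and define $\hat G$ as follows.

\begin{enumerate}
\item Draw $n\sim\pi$ and independent $u,v,v',v''\sim\N(0,I)$. Put $\phi(y)=D_n(m+Cy)$. Let $s$ be the largest of $S\pi_n$ and the four values $\phi(\pm2u\pm2v)$.
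\item For $\theta\in[0,1]$ define
\[
u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=v\cos\theta-u\sin\theta,\qquad \chi(\theta)=\ip{\nabla\phi(u_\theta)}{v_\theta}+2s\theta .
\]
The proof below shows that $\chi$ is increasing. Let $\ell=\|Cu\|+\|Cv\|$. Starting from $[0,1]$, halve the current interval $\lceil\log_2(2+(2M\ell^2+B\ell^3)/s)\rceil$ times. Each time, keep a half with probability proportional to the increment of $\chi$ over it. Draw $\theta$ uniformly from the last interval, and let $r(\theta)$ be the resulting density of $\theta$.
\item Let $W=\nabla^2\phi(u_\theta)$, and let $Q,Q',Q''$ be its quadratic form at $v_\theta,v',v''$. Form $\hat W$ by Lemma~\ref{lem:sketch} and return
\[
\hat G=\frac{\omega\,\hat W}{\pi_n\,r(\theta)},\qquad\text{where }\omega=\frac{3Q}{Q+Q'+Q''}\quad(\text{with }0/0=0).
\]
\end{enumerate}

\begin{thm}\label{thm:hess}
Suppose $t\ge1$ and $\|A^{-1}(m-\zo)\|+3t\|A^{-1}C\|\le1$. Then $\hat G\succeq0$, $\E\hat G=G$, and
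\[
\E\hat G^2\preceq54\,S\,\big(G+N^2e^{-t^2/4}M\,C^\top C\big).
\]
The estimator makes $O(\log(2Nd(1+B\|A\|_F/M)))$ queries on average, all to the same datum.
\end{thm}

\begin{proof}
\emph{The density.} By convexity, $0\le\phi\le s$ on the parallelogram with corners $\pm2u\pm2v$. It contains $u_\theta\pm e$ for $e\in\{u_\theta,v_\theta\}$, so $|\ip{\nabla\phi(u_\theta)}e|\le s$ for both choices of $e$. Viewing $Q$ as a function of $\theta$, we get
\[
\chi'=Q-\ip{\nabla\phi(u_\theta)}{u_\theta}+2s\ge Q+s,\qquad \chi(1)-\chi(0)\le4s .
\]
Since $0\preceq\nabla^2f_n\preceq MI$, the function $Q$ is $(2M\ell^2+B\ell^3)$-Lipschitz. It therefore varies by at most $s$ on the last interval. The density $r$ is the average of $\chi'$ on that interval divided by $\chi(1)-\chi(0)$. Hence $r>0$ and $r\ge Q/(4s)$.

\emph{The mean.} For each fixed $\theta$, the vectors $u_\theta,v_\theta,v',v''$ are iid Gaussian. By symmetry, $\E[\omega\,|\,u_\theta]=1$ whenever $W\ne0$. The weights $1/\pi_n$ and $1/r$ cancel the sampling probabilities, so $\E\hat G=\sum_n\int_0^1\E[\omega W]\,d\theta=G$.

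\emph{The second moment.} Condition on $n,u,v,\theta$, with $Q>0$. Then $Q'+Q''$ is a convex combination of variables distributed as $(\tr W)\xi$, where $\xi$ is chi-squared with two degrees of freedom and has density at most $\frac12$. The map $x\mapsto Q/(Q+x)^2$ is convex and has integral one over $[0,\infty)$. Jensen's inequality gives $\E[Q/(Q+Q'+Q'')^2]\le1/(2\tr W)$, so the conditional mean of $\omega^2/r$ is at most $18s/\tr W$. By Lemma~\ref{lem:sketch} and $W\preceq MC^\top C$,
\[
\E\hat G^2\preceq54\sum_n\frac1{\pi_n}\int_0^1\E[sW]\,d\theta\preceq54\Big(SG+\sum_n\frac{\E(s-S\pi_n)_+}{\pi_n}\,MC^\top C\Big).
\]
Each corner value is distributed as $D_n(z)$ with $z=m+\sqrt8\,Cu$. The hypothesis gives $\E\|z-\zo\|^2\le\|A\|_F^2$, and so $\E\|z-\zo\|^4\le3\|A\|_F^4$. By Cauchy--Schwarz and Lemma~\ref{lem:boost}(b),
\[
\E(s-S\pi_n)_+\le4\cdot\tfrac{\sqrt3}2M\|A\|_F^2\,e^{-t^2/4}\le\tfrac18Se^{-t^2/4}.
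\]
The bound follows from $\sum_n\pi_n^{-1}\le2N^2$.

\emph{The cost.} Each halving takes one gradient. We have $s\ge16M\|A\|_F^2/N$, and $\E\ell^j=O(\|A\|_F^j)$ for $j=2,3$. Jensen's inequality now bounds the expected number of halvings, and Lemma~\ref{lem:sketch} bounds the rest.
\end{proof}

We can now compare with the full-data estimator. Say that $w$ is \textbf{near} $w_0=(m_0,C_0)$ if $\|C_0^{-1}(m-m_0)\|\le1$ and the singular values of $C_0^{-1}C$ lie in $[\frac12,2]$.

\begin{cor}\label{cor:batch}
Fix $w_0$ with $C_0$ invertible. After $O(\log^2(2Nd/\delta))$ passes, the following holds with probability at least $1-\delta$, simultaneously for all $w$ near $w_0$. The estimator $g=(\hat a(m+Cu),\,C^{-\top}\hat G)$ is unbiased for $\nabla l(w)$, and
\[
\tr\V g\le O(\log(2Nd))\;dM^2\|C\|_F^2 .
\]
On average it reads $O(1)$ data and makes $O(\log(2Nd(1+B\|C\|_F/M)))$ queries.
\end{cor}

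\begin{proof}
Use the anchor $m_0$. Nearness gives $\|C_0\|_F\le2\|C\|_F$ and $\E_{q_w}\|z-m_0\|^2\le5\|C_0\|_F^2$. For $\hat a$, take $R=\sqrt N\|C_0\|_F$ and $\rho=\|C_0\|_F/(Nd)$, and apply \eqref{eq:pointwise}. For $\hat G$, take $t=2\sqrt{\log(2N^2)}$ and $A=(1+6t)C_0$. Then Thm.~\ref{thm:hess} gives
\[
\E\|C^{-\top}\hat G\|_F^2\le54S(\tr H+dM)\le108\,SdM,
\]
and $S=O(\log 2N)M\|C\|_F^2$.
\end{proof}

For $f(z)=\frac M2\|z\|^2$, the reparameterization estimator that reads all $N$ data has variance at least $(d+2)M^2\|C\|_F^2$ \cite{domke19}. So the two worst cases differ by at most a logarithm.

\section{Query Complexity}

In this section $f$ is also $\mu$-strongly convex, $\kappa=M/\mu$, and $0<\epsilon\le1$. The algorithm is given $\mu$, $M$, $B$ and an arbitrary starting point $z_0$. The notation $\Ot$ hides factors that are polylogarithmic in $N$, $d$, $\kappa$, $1/\epsilon$, $2+B/\mu^{3/2}$ and $2+\|\nabla f(z_0)\|^2/\mu$.

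\subsection{Upper Bound}

\begin{thm}\label{thm:upper}
\begin{enumerate}
\item[(a)] Using $\Ot(N+\kappa d)$ values and gradients, one can find $z$ with $f(z)-f^*\le\epsilon$ with probability at least $0.95$. This part needs no assumption on Hessians.
\item[(b)] Using $\Ot(N+\kappa d^2/\epsilon)$ queries, one can find a Gaussian $q_w$ with $\gap(w)\le\epsilon$ with probability at least $3/4$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:upper}. Rescale so that $\mu=1$. The algorithm for (b) starts from the output of (a) and runs $O(\log 2d)$ stages. Each stage has an anchor $\zo$ and computes its sampling distributions once. It then updates the mean $m$ and the precision $P$, starting from $m=\zo$ and $P=I$. With $C=P^{-1/2}$, one step is
\begin{equation}\label{eq:update}
m'=\operatorname{proj}\Big(m-\frac\gamma2\,\hat a(m+Cu)\Big),\qquad
P'=\operatorname{clip}\Big((1-\gamma)P+\gamma P^{1/2}\hat GP^{1/2}\Big).
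\end{equation}
Here $\operatorname{proj}$ is the projection onto a ball around $\zo$, and $\operatorname{clip}$ raises every eigenvalue below one to one. The output of a stage supplies the next anchor.

The analysis uses the fact that both second-moment bounds are \emph{linear} in $\nabla l$. The noise can therefore be absorbed by measuring progress toward a slightly shifted optimum. This is what keeps the dependence on $\kappa$ linear.

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
There are absolute constants $c,K_0>0$ with the following property. Let $\kappa\ge K_0$ and $N\ge d\ge K_0\log^3(\kappa d/\epsilon)$. Suppose a randomized algorithm makes at most $T$ queries and achieves $\gap\le\epsilon$ with probability at least $3/4$ on every instance with $\mu=1$, $M=\kappa$, $B=K_0\kappa$ and $\|\nabla f(0)\|\le4$. Then
\[
T\ge c\left(N+\frac{\kappa\,\min\{N,\ d^2/\epsilon\}}{\log^{5/2}\kappa}\right).
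\]
This holds even if a query returns all derivatives of $f_n$ at $z$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. Each datum carries curvature in a hidden direction, which any one query exposes with probability about $1/\kappa$. The optimal covariance depends on the sum over all hidden directions, and cannot be estimated until a constant fraction of them are found.

Under these conditions, if $N\ge d^2/\epsilon$, Thms.~\ref{thm:upper} and \ref{thm:lower} show that the query complexity of Gaussian VI is
\[
\widetilde\Theta\big(N+\kappa d^2/\epsilon\big).
\]

\section{Discussion}

\subsection{Related work}\label{sec:related}

Building on \cite{domke19,domke20}, the papers \cite{dgg,kim23} prove convergence of black-box VI in $O(\kappa^2d^2/\epsilon)$ full gradients. With full Hessians, Diao et al.\ \cite{diao} and Kim et al.\ \cite{kim26} obtain $\Ot(\kappa d/\epsilon)$ iterations plus terms of lower order in $1/\epsilon$. The leading term amounts to $N\kappa d^2/\epsilon$ queries of the kind counted here. These results do not need the individual terms to be convex. They bound $\mu W_2^2$ to the optimal Gaussian in expectation, whereas Thm.~\ref{thm:upper} bounds $\gap\ge\frac\mu2W_2^2$ with constant probability. Kim et al.\ \cite{kim24} analyze subsampling in terms of per-datum constants and the subsampling variance at the optimum. Wang et al.\ \cite{wang} give a control variate for both sources of noise.

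The precision update in \eqref{eq:update} is, apart from the clipping, the usual natural-gradient update \cite{khan}. Lai and Chen \cite{lai} analyze a full-data natural-gradient method, with a bound of $\Ot(\kappa_{\rm aff}^4d/\epsilon)$ Hessians for an affine-invariant condition number $\kappa_{\rm aff}$.

Park, Jang and Chen \cite{park} prove a lower bound of $\kappa^{1-o(1)}$ for a single function at constant accuracy, in dimension $\Theta(\log^2\kappa)$. The idea of hiding a rare half-space behind a radial penalty appears there. Thm.~\ref{thm:lower} uses many such penalties with a shared smoothness budget, which gives the joint dependence on $N$, $d$ and $\epsilon$.

The anchored estimator $\hat a$ has the form used in SVRG \cite{svrg}, whose importance-sampled version assumes known $M_n$ \cite{xiao}. Sampling a term according to its largest possible influence is sensitivity sampling \cite{langberg}. Weights obtained by averaging each term over random points are used for Bayesian coresets \cite{campbell} and for sparsifying sums of norms \cite{jlls}. The dilation inequality inside Lemma~\ref{lem:boost} is due to Landau and Shepp \cite{landau}. Lemma~\ref{lem:sketch} combines a Gaussian form of randomly pivoted Cholesky \cite{rpc} with random truncation \cite{rhee}. In Sec.~\ref{sec:hess}, the ellipse is that of elliptical slice sampling \cite{murray}, and the weight $\omega$ follows multiple importance sampling \cite{veach}.

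\subsection{Inference vs.\ Finding the Mode}

Take $N\approx\kappa d$ with $\kappa\le d/\epsilon$, under the conditions of Thm.~\ref{thm:lower}. The posterior mode can then be found in polylogarithmically many passes, by Thm.~\ref{thm:upper}(a). The best Gaussian requires $\widetilde\Omega(\kappa)$ passes. Once $N\ge\kappa d^2/\epsilon$, polylogarithmically many passes suffice for both.

\subsection{Limitations}

The arguments need each term to be convex. Otherwise, large terms could cancel in the sum and smoothness of $f$ would say nothing about them. Thm.~\ref{thm:hess} and Thm.~\ref{thm:upper}(b) use Gaussian families and exact Hessian-vector products. The weights in Cor.~\ref{cor:batch} must be recomputed when $w$ is no longer near $w_0$. The upper and lower bounds leave a gap when $N\ll d^2/\epsilon$. Finally, we count queries only: each step of \eqref{eq:update} also needs dense $d\times d$ linear algebra. The constants are not optimized, and the estimators have not been tested empirically.

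\appendix
\section{Proofs}

Throughout, $Z$ is a scalar standard normal variable.

\subsection{Proofs of the Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $J=\lceil64\log(2N/\delta)\rceil$. Draw iid $u_1,\dots,u_J\sim\N(0,I)$ and put
\[
y_n=\frac{16}J\sum_{j=1}^JD_n(\zo+Au_j),\qquad Y=\sum_ny_n .
\]
If $Y\le S/2$, return $\pi_n=y_n/S+(1-Y/S)/N$. Otherwise return the uniform distribution. In both cases $\pi_n\ge1/(2N)$.

Smoothness gives $Y\le\frac{8M}J\sum_j\|Au_j\|^2$. The variable $\|Au\|^2/\|A\|_F^2$ is a convex combination of squared standard normals, so $\E\exp(\|Au\|^2/(4\|A\|_F^2))\le\sqrt2$. Hence $\PP[Y>S/2]\le(2/e)^{J/2}\le e^{-J/8}$.

Let $q_n$ be the least number with $\PP[D_n(\zo+Au)\le q_n]\ge\frac78$. Then $\PP[D_n(\zo+Au)\ge q_n]\ge\frac18$. By the Chernoff bound, at least $J/16$ of the sampled values reach $q_n$, except with probability $e^{-J/64}$. In that case $y_n\ge q_n$. So, except with probability $(N+1)e^{-J/64}\le\delta$, we have $S\pi_n\ge y_n\ge q_n$ for all $n$.
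\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
The set $\mathcal K=\{y:D_n(\zo+Ay)\le S\pi_n\}$ is closed and convex, and has Gaussian measure at least $\frac78>\PP[Z\le1]$. If it omitted a point of the unit ball $\mathcal B$, it would lie in a half-space of measure at most $\PP[Z\le1]$. This proves (a).

By (a) and convexity, $\mathcal K+(t-1)\mathcal B\subseteq t\mathcal K$. The Gaussian isoperimetric inequality then gives
\[
\PP[u\notin t\mathcal K]\le\PP[Z>t]\le\tfrac12e^{-t^2/2}.
\]
Put $E=A^{-1}C$ and $\sigma=\|E\|$. By (a) we may assume $\sigma>0$. For an independent $v\sim\N(0,I)$, both vectors $u_\pm=(Eu\pm(\sigma^2I-EE^\top)^{1/2}v)/\sigma$ are standard Gaussian. If both lie in $t\mathcal K$, then $Eu=\sigma(u_++u_-)/2\in\sigma t\mathcal K$. Since $A^{-1}(m-\zo)\in(1-\sigma t)\mathcal K$, the sum of these two vectors lies in $\mathcal K$. This proves (b).
\end{proof}

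\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $v_1,\dots,v_d$ be iid standard Gaussian vectors. Set $W_0=W$ and
\[
Y_j=\frac{W_{j-1}v_jv_j^\top W_{j-1}}{v_j^\top W_{j-1}v_j},\qquad W_j=W_{j-1}-Y_j,
\]
with $Y_j=0$ if $W_{j-1}=0$. Each step takes one product with $W$. It preserves positive semidefiniteness and almost surely lowers a nonzero rank by one, so $W_d=0$. Draw an independent $J\in\{1,\dots,d\}$ with $\PP[J\ge j]=1/j$, and return $\hat W=\sum_{j\le J}jY_j$. Then $\E J\le1+\log d$. Averaging over $J$ gives $\E_J\hat W=\sum_jY_j=W$ and
\[
\E_J\hat W^2=\sum_{i,j}\min(i,j)Y_iY_j=\sum_{j=1}^d\Big(\sum_{i\ge j}Y_i\Big)^2=\sum_{j=1}^dW_{j-1}^2 .
\]
For $X\succeq0$ and $y=Xx\ne0$, Cauchy--Schwarz gives
\[
\E\frac{\ip yv^2}{v^\top Xv}\ge\frac{(\E\ip yv^2)^2}{\E[\ip yv^2\,v^\top Xv]}=\frac{\|y\|^4}{\|y\|^2\tr X+2y^\top Xy}\ge\frac{x^\top X^2x}{3\tr X}.
\]
Thus $W_{j-1}^2\preceq3(\tr W)\E[Y_j\,|\,W_{j-1}]$. Take expectations and sum over $j$.
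\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Facts about the objective.}
Take $\mu=1$ and $M=\kappa$. The function $l$ is $1$-strongly convex in $(m,C)$ \cite{domke20}. Hence so is $F$, when restricted to symmetric positive definite $C$. Let $\N(m^*,\Sigma^*)$ be the optimum. By \eqref{eq:price}, under this distribution
\begin{equation}\label{eq:opt}
\E\nabla f=0,\qquad \E\nabla^2f=(\Sigma^*)^{-1},\qquad\text{so that}\qquad \kappa^{-1}I\preceq\Sigma^*\preceq I .
\end{equation}
Under the same distribution, strong convexity and integration by parts give
\[
\|m^*-z^*\|^2\le\E\|z-z^*\|^2\le\E\ip{\nabla f(z)}{z-z^*}=d.
\]
Every Gaussian $\N(m,\Sigma)$ satisfies
\begin{equation}\label{eq:growth}
\|m-m^*\|^2+\|\Sigma^{1/2}-(\Sigma^*)^{1/2}\|_F^2\le2\gap,\qquad f(m)-f^*\le2\gap+2d .
\end{equation}
The first inequality is strong convexity. For the second, convexity of $l$ gives
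\[
F\big(\tfrac{m+z^*}2,\tfrac C2\big)\le F(w)-\tfrac12(l(w)-f^*)+d\log2,
\]
and $f(m)\le l(w)$ by Jensen's inequality.

Given $(m,P)$, put $C=P^{-1/2}$, $a=\nabla_ml$, and
\[
U=(P^{1/2}\Sigma^*P^{1/2})^{1/2},\qquad \Phi(U)=\tr U-d-\log\det U\ge0 .
\]
The matrix $CU$ is a factor of $\Sigma^*$, and
\[
l(m^*,CU)\ge l(m,C)+\ip a{m^*-m}+\ip G{U-I}+\tfrac12\|m-m^*\|^2.
\]
Adding the entropy terms yields
\begin{equation}\label{eq:monotone}
\ip a{m^*-m}+\ip{G-I}{U-I}\le-\gap-\Psi_0,\qquad\text{where }\Psi_0=\tfrac12\|m-m^*\|^2+\Phi(U).
\end{equation}

\paragraph{The mean step.}
A stage has an anchor $\zo$ and a parameter $\Delta>0$. It projects onto the ball of radius $\sqrt{2\Delta}$ around $\zo$. Given $R$, choose $\rho\le R$ with $\Lambda\rho^2\le\Delta$. Since $\Lambda$ grows only logarithmically in $R/\rho$, this is possible with $\Lambda=\Ot(\kappa d)$ for the radii used below. We condition on all calls to Lemma~\ref{lem:probe} in the stage succeeding. They cost $\Ot(N)$ queries.

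We have $\|\nabla f(\zo)\|^2\le2\Lambda(f(\zo)-f^*)$. Integration by parts gives
\[
\E\beta(m+Cu)\le f(\zo)-f^*+\ip a{m-\zo}+\tr G.
\]
So \eqref{eq:pointwise} implies
\[
\E\|\hat a\|^2\le4\Lambda\big(\ip a{m-\zo}+\tr G+e_0\big),\qquad\text{where } e_0=2(f(\zo)-f^*)+\Delta/2 .
\]
Suppose $\theta_1=\gamma\Lambda\le1$, and let $m^\circ$ be any point of the ball. Then $y=(1-\theta_1)m^\circ+\theta_1\zo$ is in the ball, and
\[
y-m+\theta_1(m-\zo)=(1-\theta_1)(m^\circ-m).
\]
The projection is nonexpansive, so expanding the square gives
\begin{equation}\label{eq:mean}
\E\tfrac12\|m'-y\|^2\le\tfrac12\|m-y\|^2+\frac\gamma2\Big[(1-\theta_1)\ip a{m^\circ-m}+\theta_1(\tr G+e_0)\Big].
\end{equation}
The same inequality holds for $C=0$, with $a=\nabla f(m)$ and $G=0$.

\paragraph{Part (a).}
Suppose $f(\zo)-f^*\le\Delta$, so that $z^*$ is in the ball and $e_0\le3\Delta$. Run only the mean step, with $C=0$ and $R=\sqrt{2\Delta}$. Given $\zeta\in(0,1]$, take $\theta_1=\zeta/10$ and $T=\lceil10/(\zeta\gamma)\rceil=\Ot(\kappa d/\zeta^2)$ steps. Apply \eqref{eq:mean} with $m^\circ=z^*$, use $\ip a{z^*-m}\le f^*-f(m)$, and sum over the steps. A uniformly chosen iterate satisfies
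\[
\E f(m)-f^*\le\frac{2\Delta/(\gamma T)+3\theta_1\Delta}{1-\theta_1}\le\zeta\Delta .
\]
It is thus a valid anchor for $\Delta/2$, except with probability $2\zeta$.

Start from $\zo=z_0$ and $\Delta=1+\frac12\|\nabla f(z_0)\|^2$, and run $L=1+\lceil\log_2(\Delta/\epsilon)\rceil$ stages with $\zeta=1/(80L)$. Allow a total failure probability of $1/40$ in Lemma~\ref{lem:probe}. This proves (a).

\paragraph{The precision step.}
A stage for part (b) assumes
\begin{equation}\label{eq:pre}
1\le\Delta\le3d,\qquad\|\zo-m^*\|^2\le2\Delta,\qquad f(\zo)-f^*\le2\Delta+2d .
\end{equation}
For $\hat a$, take $R^2=N(2\Delta+d)$. For $\hat G$, take $t=2\sqrt{\log(2N^2\kappa)}$ and $A=(\sqrt{2\Delta}+3t)I$. The iterates satisfy $\|m-\zo\|\le\sqrt{2\Delta}$ and $C\preceq I$. So Thm.~\ref{thm:hess} applies at every step, and a step costs $\Ot(1)$ queries on average. Since $C^2\preceq G$,
\[
\E\|\hat G\|_F^2\le K\tr G,\qquad\text{where } K=108S=\Ot(\kappa d\Delta).
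\]

Let $\gamma\le\frac12$ and $X=I+\gamma(\hat G-I)\succeq\frac12I$. Before clipping, the new precision is $P^{1/2}XP^{1/2}$. The corresponding matrix $\tilde U$ has the same eigenvalues as $(UXU)^{1/2}$. We use $\tr Y^{1/2}\le\frac12\tr(U^{-1}Y)+\frac12\tr U$ for $Y\succeq0$, and $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$. These give
\begin{align*}
\tr\tilde U&\le\tr U+\tfrac12\ip{X-I}U,\\
-\log\det\tilde U&\le-\log\det U-\tfrac12\tr(X-I)+\tfrac12\|X-I\|_F^2 .
\end{align*}
For any $\tau\in(0,1]$ it follows that
\begin{equation}\label{eq:phi}
\Phi(\tau\tilde U)\le\Phi(\tau U)+\tfrac12\ip{X-I}{\tau U-I}+\tfrac12\|X-I\|_F^2 .
\end{equation}

Clipping does not increase $\Phi(\tau U)$. To see this, raise the eigenvalues continuously, one at a time. Suppose the current precision has a unit eigenvector $x$ with eigenvalue $\lambda<1$. Apply \eqref{eq:phi} with $X=I+hxx^\top$ and let $h\downarrow0$. The derivative with respect to $\log\lambda$ is at most $\frac12(\tau x^\top Ux-1)$. This is nonpositive, because
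\[
x^\top Ux\le(x^\top U^2x)^{1/2}=(\lambda x^\top\Sigma^*x)^{1/2}\le1.
\]

Put $\theta_2=\gamma K$. Taking expectations in \eqref{eq:phi} and using $\|\hat G-I\|_F^2\le\|\hat G\|_F^2+d$, we obtain
\begin{equation}\label{eq:prec}
\E\Phi(\tau U')\le\Phi(\tau U)+\frac\gamma2\Big[\ip{G-I}{\tau U-I}+\theta_2\tr G+\gamma d\Big].
\end{equation}

\paragraph{One stage.}
Given $\zeta\in(0,1]$ and a small absolute constant $c$, set
\[
\gamma=\frac{c\,\zeta\Delta}{(K+\Lambda)d},\qquad \theta=\theta_1+\theta_2=\frac{c\,\zeta\Delta}d\le\frac14,\qquad\tau=(1-\theta_1)(1-\theta_2)\ge1-\theta .
\]
Take $m^\circ=m^*$ in the definition of $y$, and define the potential
\[
\Psi=\frac{1-\theta_2}2\|m-y\|^2+\Phi(\tau U)\ge0 .
\]
Add $1-\theta_2$ times \eqref{eq:mean} to \eqref{eq:prec}. The explicit multiples of $\tr G$ sum to $(1-\tau)\tr G$, while
\[
\ip{G-I}{\tau U-I}=\tau\ip{G-I}{U-I}-(1-\tau)(\tr G-d).
\]
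So the terms in $\tr G$ cancel. Since $e_0=O(d)$ and $\gamma\le\theta$, inequality \eqref{eq:monotone} gives
\[
\E\Psi'\le\Psi-\frac{\gamma\tau}2(\gap+\Psi_0)+O(\gamma\theta d).
\]
Also $\|y-m^*\|^2\le2\theta^2\Delta$ and $\Phi(\tau U)\le\Phi(U)+d\log(1/\tau)$, so $\Psi\le2\Psi_0+O(\theta d)$. Therefore
\begin{equation}\label{eq:contract}
\E\Psi'\le\Big(1-\frac\gamma8\Big)\Psi-\frac\gamma4\gap+O(\gamma\theta d),
\end{equation}
where the implied constant does not depend on $c$.

Initially $\Psi=O(d\log2\kappa)$, by \eqref{eq:opt} and \eqref{eq:pre}. After $\lceil8\gamma^{-1}\log(\theta^{-1}\log2\kappa)\rceil$ steps, $\E\Psi=O(\theta d)$. Sum \eqref{eq:contract} over the next $\lceil1/\gamma\rceil$ steps, and output one of those iterates uniformly at random. Its expected gap is $O(\theta d)$, which is at most $\zeta\Delta$ if $c$ is small. Since $1/\gamma=\Ot(\kappa d^2/\zeta)$, the stage costs $\Ot(N+\kappa d^2/\zeta)$ queries on average.

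\paragraph{Part (b).}
Part (a) gives $\zo$ with $f(\zo)-f^*\le1$. Then $\|\zo-m^*\|\le\sqrt2+\sqrt d$, so \eqref{eq:pre} holds with $\Delta=3d$. Run $L=\lceil\log_2 3d\rceil$ stages with $\zeta=1/(40L)$. Each has gap at most $\Delta/2$, except with probability $2\zeta$. By \eqref{eq:growth}, its output mean then satisfies \eqref{eq:pre} with $\Delta$ replaced by $\max(1,\Delta/2)$. Finally, run one stage with $\Delta=1$ and $\zeta=\epsilon/20$.

The bounds on expected cost hold whether or not the stages succeed. Abort if the total cost exceeds $20$ times its bound. There are five sources of failure: part (a), the calls to Lemma~\ref{lem:probe}, the halving stages, the last stage, and the abort. Each can be held to probability $0.05$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The term $N$.}
Let $f_n(z)=\|z\|^2/(2N)$, and add $\pm4z_1$ to one term, with the index and sign chosen uniformly. Then $m^*=\mp4e_1$. By \eqref{eq:growth}, no output has gap at most one for both signs. With $N/4$ queries the special term is found with probability at most $\frac14$, so the success probability is at most $\frac58$. It remains to prove the second term of the bound.

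\paragraph{A masked penalty.}
Define $b$ by $\PP[|Z|>b]=1/\kappa$, so that $b^2=\Theta(\log\kappa)$. We construct a smooth convex function $\Gamma(s,t)$ on $\R^2$ with these properties:
\begin{enumerate}
\item[(i)] $\Gamma(s,t)=\Gamma(s,0)$ if $|t|\le s$.
\item[(ii)] $\Gamma(s,t)=\psi(t)$ if $s\le b$, where $\psi=0$ on $[-b,b]$ and $\mathbf 1\{|t|\ge b+4/b\}\le\psi''(t)\le\mathbf 1\{|t|\ge b\}$.
\item[(iii)] $0\le\partial_s\Gamma\le2s_+$ and $\nabla^2\Gamma\preceq6I$, and all third derivatives are $O(b)$.
\end{enumerate}
Put $X=(s-b-1/b)_+$ and $Y=(|t|-b-3/b)_+$, and let
\[
\Gamma_0(s,t)=\min_{h\ge X}\big\{h^2+(Y-h)_+^2\big\}=\begin{cases}X^2,&Y\le X,\\X^2+(Y-X)^2,&X\le Y\le2X,\\Y^2/2,&Y\ge2X.\end{cases}
\]
The minimum is convex and nondecreasing in $(X,Y)$, so $\Gamma_0$ is convex. The explicit form shows that $\Gamma_0$ is $C^1$, that $0\le\partial_s\Gamma_0\le2X$, and that $\nabla^2\Gamma_0\preceq6I$ almost everywhere. It equals $X^2$ if $|t|\le s+2/b$, and it equals $Y^2/2$ if $s\le b+1/b$. Convolving $\Gamma_0$ with a fixed smooth density, rescaled to have support $[-1/b,1/b]^2$, gives (i)--(iii).

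\paragraph{The instances.}
We use two small absolute constants, choosing first $c_2$ and then $c_1$. The constant $K_0$ is chosen last. Set
\[
N_0=\min\Big\{N,\Big\lfloor\frac{c_1d^2}{\epsilon b^4}\Big\rfloor\Big\},\qquad\lambda=\frac{c_2\kappa d}{N_0b^2},\qquad R=\sqrt d+3\sqrt{\log(\kappa d/\epsilon)},\qquad\eta=\frac bR .
\]
The assumptions on $N$ and $d$ give $N_0\ge d$, $\eta<1$ and $b^2-1\le\eta^2d\le b^2$. Draw $x_1,\dots,x_{N_0}$ independently and uniformly from the unit sphere, and let
\[
f_n(z)=\frac{\|z\|^2}{2N}+\lambda\,\Gamma\big(\eta\|z\|,\ip{x_n}z\big)\quad(n\le N_0),\qquad f_n(z)=\frac{\|z\|^2}{2N}\quad(n>N_0).
\]
These functions are convex because $\Gamma$ is convex and nondecreasing in $s$. They are smooth because the $s$-derivatives of $\Gamma$ vanish for $\|z\|\le R$. By (iii) and the chain rule, the Hessian of each penalty is at most $\lambda(8\eta^2I+6x_nx_n^\top)$, and is Lipschitz with constant $O(\lambda b)=O(\kappa)$.

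Since $N_0\ge d$, there is an absolute constant $K_1$ such that the event
\[
\mathcal E:\qquad\Big\|\sum_nx_nx_n^\top\Big\|\le K_1N_0/d
\]
has probability at least $0.99$ \cite[Thm.~4.6.1]{vershynin}. On $\mathcal E$ we have $I\preceq\nabla^2f\preceq(1+c_2\kappa(8+6K_1))I\preceq\kappa I$. Also $\nabla f(0)=0$, so the instance is admissible. With an even mollifier, $f$ is even and $m^*=0$.

\paragraph{A successful output has a small residual.}
Define
\[
\varpi(v)=\E\psi''(\sqrt vZ),\qquad\mathcal T(\Sigma)=\lambda\sum_n\varpi(x_n^\top\Sigma x_n)\,x_nx_n^\top,\qquad\mathcal R(\Sigma)=\Sigma^{-1}-I-\mathcal T(\Sigma).
\]
By (ii), $\varpi(v)\le1/\kappa$ for $v\le1$. For $v\in[1-b^{-2},1]$, the usual Gaussian tail estimates give
\begin{equation}\label{eq:varpi}
\varpi(v)\ge\PP\big[|Z|\ge b+O(1/b)\big]=\Omega(1/\kappa),\qquad|\varpi'(v)|=\Big|\E\psi''(\sqrt vZ)\frac{Z^2-1}{2v}\Big|=O(b^2/\kappa).
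\end{equation}

Assume $\mathcal E$. For $\|z\|\le R$, property (ii) gives $\nabla^2f(z)=I+\lambda\sum_n\psi''(\ip{x_n}z)x_nx_n^\top$. Both sides lie between $0$ and $\kappa I$ for all $z$. Thus \eqref{eq:opt} and Gaussian concentration give
\[
\|\mathcal R(\Sigma^*)\|_F\le\kappa\sqrt d\,\PP[\|u\|>R]\le\epsilon/d .
\]
Moreover $\|\mathcal T(\Sigma^*)\|\le c_2K_1/b^2$. For small $c_2$, it follows that $\Sigma^*$ belongs to
\[
\mathcal S=\{\Sigma:(1-b^{-2})I\preceq\Sigma\preceq I\}.
\]
For any matrices $Y$ and $Y'$, Cauchy--Schwarz gives
\[
\sum_n|x_n^\top Yx_n|\,|x_n^\top Y'x_n|\le\sum_n\|Yx_n\|\,\|Y'x_n\|\le\frac{K_1N_0}d\|Y\|_F\|Y'\|_F.
\]
Together with \eqref{eq:varpi}, this shows that $\mathcal T$, and hence $\mathcal R$, is $O(1)$-Lipschitz on $\mathcal S$ in Frobenius norm.

Let $\hat\Sigma$ be the output covariance with its eigenvalues clipped to $[1-b^{-2},1]$. On square roots, this clipping is the projection onto a convex set containing $(\Sigma^*)^{1/2}$. So if the gap is at most $\epsilon$, then \eqref{eq:growth} gives $\|\hat\Sigma-\Sigma^*\|_F=O(\sqrt\epsilon)$. Thus, on $\mathcal E$, success implies
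\begin{equation}\label{eq:small}
\|\mathcal R(\hat\Sigma)\|_F^2\le K_2\,\epsilon
\end{equation}
for an absolute constant $K_2$ that does not depend on $c_1$.

\paragraph{Half of the directions stay hidden.}
We no longer condition on $\mathcal E$. Fix the algorithm's random bits. Say that a query to $f_n$ at $z\ne0$ \emph{hits} if $|\ip{x_n}z|\ge\eta\|z\|$. By (i) and (ii), the answer to any other query does not depend on $x_n$. By the spherical cap bound \cite[Lemma~2.2]{ball}, a fixed query hits with probability
\[
p\le2e^{-\eta^2d/2}=O(b/\kappa).
\]
Let $J=\lfloor1/(100p)\rfloor=\Omega(\kappa/b)$. Help the algorithm by revealing $x_n$ at its first hit or at the $J$th query to $f_n$, whichever comes first.

Suppose $T\le JN_0/4$. At most $N_0/4$ directions are then revealed by the count. Each direction is revealed by a hit with probability at most $Jp\le0.01$. Indeed, once the other directions are fixed, the queries to $f_n$ follow a fixed sequence until $x_n$ is revealed. By Markov's inequality, the set $\mathcal H$ of unrevealed indices has size at least $N_0/2$ with probability at least $0.96$.

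Condition on a transcript with $|\mathcal H|\ge N_0/2$. This fixes $\hat\Sigma$ and the revealed directions. The only constraint on each hidden $x_n$ is that fewer than $J$ fixed queries missed it. So the hidden directions are independent, and each is uniform on a set of measure at least $0.99$.

\paragraph{Hidden directions force a large residual.}
Let $\alpha=\lambda/\kappa$. For $n\in\mathcal H$, let $Y_n$ be the $n$th term of $\mathcal T(\hat\Sigma)$. By \eqref{eq:varpi}, $\Omega(\alpha)\le\|Y_n\|_F\le\alpha$. For any fixed matrix $Y$,
\[
\E\ip{Y_n}Y^2\le\alpha^2\E\|Yx_n\|^2\le2\alpha^2\|Y\|_F^2/d .
\]
In particular $\|\E Y_n\|_F\le\alpha\sqrt{2/d}$. Hence $X_n=Y_n-\E Y_n$ satisfies $\|X_n\|_F=\Theta(\alpha)$, along with the same bound on $\E\ip{X_n}Y^2$.

Write $\mathcal R(\hat\Sigma)=hE-\sum_{n\in\mathcal H}X_n$, where the scalar $h$ and the matrix $E$ are fixed and $\|E\|_F=1$. Discarding the component along $E$ gives
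\[
\|\mathcal R(\hat\Sigma)\|_F^2\ge\sum_n\|X_n\|_F^2+\sum_{n\ne n'}\ip{X_n}{X_{n'}}-\Big\langle\sum_nX_n,E\Big\rangle^2 .
\]
The first term is $\Omega(N_0\alpha^2)$. The $X_n$ are independent and centered, so the second term has mean square $O(N_0^2\alpha^4/d)$ and the last square has mean $O(N_0\alpha^2/d)$. Since $d$ is large, with conditional probability at least $0.99$,
\[
\|\mathcal R(\hat\Sigma)\|_F^2=\Omega(N_0\alpha^2)=\Omega\Big(\frac{c_2^2d^2}{N_0b^4}\Big)=\Omega\Big(\frac{c_2^2}{c_1}\,\epsilon\Big).
\]
For small $c_1$ this contradicts \eqref{eq:small}. So the probability that $\mathcal E$ holds and the algorithm succeeds is at most $0.05$. The hypothesis makes it at least $0.99\cdot\frac34$. We conclude that
\[
T>JN_0/4=\Omega\big(\kappa\min\{N,d^2/\epsilon\}/b^5\big),
\]
and $b^5=\Theta(\log^{5/2}\kappa)$. \qed

\end{document}
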